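# The Stationary Kyle Equilibrium: A short proof of the Markovian solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Markovian solution of the stationary Kyle model of Vodret, Mastromatteo, Tóth and Benzaquen. Dividends and noise trades are independent Gaussian processes with exponentially decaying autocovariances. We show that there is exactly one stationary linear equilibrium whose propagator is summable and has a uniformly positive symmetric part. This propagator combines two exponentials, the price has the autocorrelation of the insider's valuation, and the order flow imitates the noise trades at non-zero lags. The endogenous decay rate is the root of one monotone scalar equation. No ansatz or numerical input is used. Two explicit equilibria show that the statements about the price and the order flow do not extend to all summable autocovariances.

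**Keywords:** Market microstructure, price impact, Kyle model, spectral factorization.

## 1 Introduction

Trades move prices, and the effect of a trade changes as time passes. Propagator models [1] describe this by writing the price as a linear filter of the signed order flow,

$$p_t=\sum_{\tau\ge0}G_\tau\,q_{t-\tau},\tag{1}$$

with a kernel fitted to data. Information-based models, starting with that of Kyle [2], derive the price response from the inference of a market maker who faces a better informed trader.

Vodret, Mastromatteo, Tóth and Benzaquen [3] connected these descriptions through a stationary Kyle model with correlated dividends and correlated noise trades. Their paper has no numbered theorem. Its main analytical result is the solution of the Markovian case [3, Sec. 6 and Apps. B, C], in which the propagator consists of a component decaying with the fundamentals and a transient one. The derivation starts from two properties observed numerically, *price efficiency* and *quasi-camouflage*. It inverts the covariance of the flow and the symmetrized propagator, and uses a further identity found by inspection. It ends with an implicit equation for the transient decay rate, which is neither displayed nor shown to have a root. The sequel [4] uses the same two properties. We know of no other derivation that covers correlated noise.

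Here we prove the Markovian result for all values of the two timescales. The two properties become conclusions. We also obtain uniqueness, left open in [3], among linear equilibria whose propagator is summable and has a uniformly positive symmetric part. The proof rests on three observations.

1. The insider's first-order condition implies that the market maker cannot forecast the insider's trades. This forces the shape of the propagator.
2. The insider's response to dividends and noise depends on the propagator through two numbers. Both are given by geometric means, so no matrix inverse or spectral factor has to be computed.
3. The remaining scalar equation is monotone.

Ref. [3] also suggests, on numerical evidence, that both properties hold for all summable autocovariances. As an exact statement this is false, and we give a counterexample to each property. We prove that each holds in equilibrium when the relevant one of the two inputs is Markovian. We do not address existence for general inputs.

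Several ingredients are classical. Solving a linear-quadratic problem by factorization is the Wiener–Hopf method [5]. Bernhardt, Seiler and Taub [6], whose work is the closest predecessor of [3], used frequency-domain methods and a contraction argument to solve a stationary Kyle market with autoregressive value. Chau and Vayanos [7] studied another steady-state market with an insider. That informed trades cannot be forecast is familiar, for uncorrelated noise, under the name *inconspicuousness* [2, 8, 9].

Sections 2 and 3 fix the notation and the model. Section 4 treats the properties of a general equilibrium, and Section 5 compares them with earlier models. Section 6 states the main theorem, and Section 7 concludes. The counterexamples are in Appendix A, the proof of the theorem is in Appendix B, and two particular solutions are in Appendix C.

## 2 Notations

A *kernel* is a real, absolutely summable sequence $(K_k)_{k\ge0}$, identified with $K(z)=\sum_kK_kz^k$. It acts on sequences of random variables bounded in $L^2$ by

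$$KX_t=\sum_{k\ge0}K_kX_{t-k},\qquad K^\top X_t=\sum_{k\ge0}K_kX_{t+k}.$$

The lag operator is $\mathsf L$, and ACF stands for autocovariance function. The average over the unit circle is $\langle\cdot\rangle$. For $0\le\gamma<1$ we set

$$P_\gamma(z)=\frac{1-\gamma^2}{|1-\gamma z|^2},\qquad \mathcal M_\gamma[F]=\exp\Big\langle\frac{1+P_\gamma}{2}\,\log F\Big\rangle .$$

Thus $P_\gamma$ is the spectral density of the ACF $\gamma^{|\tau|}$, and $\langle P_\gamma\rangle=1$. The functional $\mathcal M_\gamma$ is a weighted geometric mean: it is multiplicative, it is strictly increasing, and it preserves constants. For real $c$,

$$\mathcal M_\gamma\big[|1-cz|^2\big]=\max(1,c^2)-c\gamma,\qquad\text{and hence}\qquad\mathcal M_\gamma[P_\gamma]=1.\tag{2}$$

For $|c|\le1$ this follows from the series of $\log(1-cz)$. For $|c|>1$, write $|1-cz|=|c|\,|1-z/c|$.

We use two standard theorems of Wiener and Lévy [10, Ch. VI]:

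- If a kernel has no zero in the closed unit disc, its reciprocal is a kernel.
- If a positive function on the circle has an absolutely convergent Fourier series, so does its logarithm.

A kernel $G$ is *admissible* if $\operatorname{Re}G>0$ on the unit circle. Equivalently, $G+G^\top$ is positive and boundedly invertible on $\ell^2$. The demand kernels of [3, Eq. (22)] are written in terms of the inverse of this symmetrized propagator.

If $G$ is admissible, then $\operatorname{Re}G>0$ on the closed disc, so $G_0>0$ and $1/G$ is a kernel. Let $\ell_k$ be the Fourier coefficients of $\log(2\operatorname{Re}G)$, and put $g(z)=\exp(\ell_0/2+\sum_{k\ge1}\ell_kz^k)$. Then $g$ and $1/g$ are kernels, and

$$G+G^\top=g^\top g,\qquad g_0\,g(\gamma)=\mathcal M_\gamma[2\operatorname{Re}G].\tag{3}$$

## 3 The market model

### 3.1 Setup

We recall the model of [3]. A stock pays dividends $\mu_t$, which form a centered stationary Gaussian process with ACF $\Xi^\mu_\tau$. Three agents trade it.

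**Noise trader.** His trades $u_t$ form a centered stationary Gaussian process with ACF $\Omega^{\rm NT}_\tau$. They are independent of the dividends and are not perfectly predictable from their own past.

**Informed trader.** When he chooses his trade $x_t$, he knows the dividends and trades at times $s<t$. We write $\mathbb E_t$ for the expectation given $(\mu_s,u_s)_{s<t}$. His valuation, called $p^{\rm IT}_t$ in [3], is

$$v_t=\sum_{k\ge0}\mathbb E_t\,\mu_{t+k},$$

where the series is assumed to converge in $L^2$.

**Market maker.** He sees only the total flow $q_t=x_t+u_t$, so his information is $\mathcal Q_t=\sigma(q_s:s\le t)$.

The ACFs of $q$ and of the price $p$ are denoted by $\Omega_\tau$ and $\Sigma_\tau$. We call the dividends, respectively the noise, *Markovian* if for $\tau\ge0$

$$\Xi^\mu_\tau=\Xi^\mu_0\,\alpha^\tau\quad(0<\alpha<1),\qquad\text{respectively}\qquad\Omega^{\rm NT}_\tau=\Omega^{\rm NT}_0\,\beta^\tau\quad(0\le\beta<1).$$

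For Markovian dividends, $v_t=\frac{\alpha}{1-\alpha}\mu_{t-1}$.

### 3.2 Pricing rule

The competitive price is the sum of the expected dividends $\mathbb E[\mu_{t+k}|\mathcal Q_t]$ over $k\ge0$. The flow up to time $t$ depends only on $(\mu_s)_{s<t}$ and $(u_s)_{s\le t}$. By independence and the tower property, this price equals

$$\hat v_t:=\mathbb E[v_t|\mathcal Q_t].$$

### 3.3 The insider's best reply

Suppose that prices follow (1) with an admissible $G$. At time $t$ the insider draws up a plan $(\xi_s)_{s\ge t}$, bounded in $L^2$ and based on his current information. He executes its first step, $x_t=\xi_t$. The flow he anticipates is $\bar q_s=q_s$ for $s<t$ and $\bar q_s=\xi_s+\mathbb E_tu_s$ for $s\ge t$. His expected gain is $\sum_{s\ge t}\xi_s(\mathbb E_tv_s-G\bar q_s)$.

A plan is optimal if no change of finitely many entries increases this gain. The increment is a strictly concave quadratic function of the change, so optimality is equivalent to

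$$\mathbb E_tv_s-G\bar q_s-G^\top\xi_s=0\qquad(s\ge t).\tag{4}$$

This is the linear system solved in [3, Eqs. (21)–(22)].

**Lemma 1.** *For admissible $G$ the optimal plan exists and is unique. The resulting stationary flow is given by*

$$gq_t=\mathbb E_tY_t+g_0(u_t-\mathbb E_tu_t),\qquad Y=(1/g)^\top(v+G^\top u),\tag{5}$$

*and it satisfies*

$$\mathbb E_t\big[v_t-p_t-G^\top x_t\big]=0.\tag{6}$$

*Proof.* By (3), system (4) reads $g^\top g\bar q_s=\mathbb E_t[v_s+G^\top u_s]$ for $s\ge t$. Both $g^\top$ and its inverse look only forward, so this is equivalent to $g\bar q_s=\mathbb E_tY_s$ for $s\ge t$. The past prescribes $g\bar q_s$ for $s<t$, and applying $1/g$ gives exactly one bounded solution. Since $\bar q_t=q_t-(u_t-\mathbb E_tu_t)$, the equation at $s=t$ is (5).

Taking $\mathbb E_t$ in (5) at time $s\ge t$ gives $\mathbb E_t[gq_s]=\mathbb E_tY_s$. Applying $g^\top$ yields $\mathbb E_t[(G+G^\top)q_t]=\mathbb E_t[v_t+G^\top u_t]$, which is (6). ∎

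## 4 The linear equilibrium

### 4.1 Equilibrium condition

An *equilibrium* is an admissible $G$ such that the flow (5) satisfies $Gq_t=\hat v_t$. This is the self-consistent equation of [3, Eq. (23)]. The two properties reported in [3, Eqs. (24), (26)] are the following.

- *Price efficiency:* the increments of $p$ and of $v$ have proportional ACFs.
- *Quasi-camouflage:* $\Omega_\tau$ is proportional to $\Omega^{\rm NT}_\tau$ for $\tau\ge1$.

### 4.2 Which properties are generic

Let $w_t=q_t-\mathbb E[q_t|\mathcal Q_{t-1}]$ be the innovation of the flow. It is a white noise, with variance at least $\operatorname{Var}(u_t-\mathbb E_tu_t)>0$.

**Proposition 2.** *Every equilibrium has the following properties.*

*(a) The insider's trades cannot be forecast by the market maker: $\mathbb E[x_t|\mathcal Q_{t-1}]=0$.*

*(b) If the dividends are Markovian, then $\Sigma_\tau=\Sigma_0\alpha^\tau$, so price efficiency holds.*

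*(c) If the noise is Markovian, then quasi-camouflage holds. Moreover, for some real $\rho$, which is zero if $\beta=0$,*

$$(1-\beta\mathsf L)q=(1-\rho\mathsf L)w.\tag{7}$$

*Proof.* (a) Put $c_j=\mathbb E[x_tq_{t-j}]$, a bounded sequence. Multiply (6) by $q_{t-j}$ with $j\ge1$ and take expectations. Since $v_t-p_t$ is orthogonal to the observed flow, we get $\sum_{k\ge0}G_kc_{j+k}=0$ for all $j\ge1$. Applying $(1/G)^\top$ gives $c_j=0$ for $j\ge1$. All variables are jointly Gaussian, so (a) follows.

(b) The variable $v_t-\alpha v_{t-1}$ is independent of $\mathcal Q_{t-1}$. Hence, for some constant $\lambda$,

$$\hat v_t=\alpha\hat v_{t-1}+\lambda w_t.\tag{8}$$

This holds for every admissible $G$, whether or not it is an equilibrium. In equilibrium $p=\hat v$, which proves (b).

(c) In the same way, $\hat u_t=\mathbb E[u_t|\mathcal Q_t]$ satisfies $\hat u_t=\beta\hat u_{t-1}+\kappa w_t$ for some $\kappa$. By (a), $q_t=\beta\hat u_{t-1}+w_t$. Eliminating $\hat u$ gives (7) with $\rho=\beta(1-\kappa)$. Again by (a), $\Omega_\tau=\mathbb E[u_{t+\tau}q_t]=\beta^\tau\,\mathbb E[u_tq_t]$ for $\tau\ge1$. ∎

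The Markovian assumptions in (b) and (c) cannot be dropped. Appendix A gives two equilibria with finitely supported input ACFs, one violating quasi-camouflage and the other violating price efficiency. Property (a) is the form of camouflage that holds in general.

## 5 Relation with earlier models

**Kyle model.** In the one-period equilibrium of [2], the informed and uninformed parts of the flow have the same variance. In the Markovian case the same is true of the filtered flow $gq$: the part driven by dividends and the part driven by noise have equal variances. This is the identity found by inspection in [3, App. C.2]. Step 3 of Appendix B shows that it is the market maker's break-even condition.

**Propagator model.** With Markovian dividends, Proposition 2(b) gives the variogram

$$\mathbb E[(p_{t+\tau}-p_t)^2]=2\Sigma_0(1-e^{-\tau/\tau_\mu}),\qquad\tau_\mu=-1/\log\alpha.$$

An equilibrium price is therefore diffusive for $\tau\ll\tau_\mu$ and mean-reverting for $\tau\gg\tau_\mu$, whatever the correlations of the noise. Diffusive prices, which are imposed as a constraint on the kernel in [1], here follow from equilibrium, as argued in [3].

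## 6 Markovian case

### 6.1 Propagator

**Theorem.** *Let the dividends and the noise be Markovian, with $0<\alpha<1$ and $0\le\beta<1$. Among admissible propagators there is exactly one equilibrium. It is*

$$G(z)=G_0\,\frac{1-\beta z}{(1-\alpha z)(1-\rho z)},\qquad\text{that is,}\qquad G_\tau=G_0\Big[\frac{\alpha-\beta}{\alpha-\rho}\,\alpha^\tau+\frac{\beta-\rho}{\alpha-\rho}\,\rho^\tau\Big],\tag{9}$$

*where the second expression is read by continuity if $\rho=\alpha$.*

*(i) If $\beta>0$, then $\rho$ is the unique root in $(0,\beta)$ of*

$$\Big(1-\frac\rho\beta\Big)\,\mathcal M_\beta\Big[1+\frac{P_\alpha}{T_\theta}\Big]=1,\qquad\text{where}\quad\theta=\frac{1-\rho/\beta}{1-\alpha\rho},\quad T_\theta=1-\theta+\theta P_\beta.\tag{10}$$

*In this case put $m=\beta\,(1-\theta/\mathcal M_\beta[T_\theta])$. If $\beta=0$, then $\rho=0$, and we put $m=0$ and $T_\theta=1$.*

*(ii) With $D=1-2\beta m+m^2$, the amplitude and the insider's strategy are*

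$$G_0=\frac{\alpha}{1-\alpha}\sqrt{\frac{\Xi^\mu_0}{D\,\Omega^{\rm NT}_0}}\;\frac1{\mathcal M_\alpha[P_\alpha+T_\theta]},$$

$$x_t=-\sum_{k\ge1}\frac{g_k}{g_0}\,q_{t-k}-m\,u_{t-1}+\sqrt{\frac{D\,\Omega^{\rm NT}_0}{\Xi^\mu_0}}\;\mu_{t-1}.$$

*(iii) The price has ACF $\Sigma_\tau=\Sigma_0\alpha^\tau$. The flow is white if $\beta=0$, and otherwise*

$$\Omega_\tau\propto\beta^\tau+\tilde b\,\delta_{\tau,0},\qquad\tilde b=\frac{\rho(1-\beta^2)}{(\beta-\rho)(1-\beta\rho)}.\tag{11}$$

The proof is in Appendix B.1. Equations (9) and (11) are the formulas of [3, Sec. 6.1], where $\alpha$ and $\beta$ are called $\alpha_\mu$ and $\alpha_{\rm NT}$. Equation (10) takes the place of the implicit equation of [3, App. C.2].

### 6.2 Flow and price variances

The proof also gives the innovation variance $\sigma_w^2=\Omega_0^{\rm NT}D\,\mathcal M_0[P_\alpha+T_\theta]$; see (17). By (7) and (8),

$$\Omega_0=\sigma_w^2\,\frac{1-2\beta\rho+\rho^2}{1-\beta^2},\qquad\Sigma_0=\frac{G_0^2\,\sigma_w^2}{1-\alpha^2}.$$

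### 6.3 High-frequency limit

The continuum limit in [3] relies on the numerical observation that $\rho$ stays away from $1$. The following bound, proved in Appendix B.2, justifies this. Its constants are not optimized.

**Corollary.** *In the Markovian equilibrium with $0<\alpha,\beta<1$, one has $\rho<\frac34\beta$ and $0<\tilde b<12(1-\beta^2)$.*

Camouflage thus becomes exact as $\beta\to1$, uniformly in $\alpha$.

Now let the time step $h$ tend to zero, with $\alpha=e^{-h/\tau_\mu}$ and $\beta=e^{-h/\tau_{\rm NT}}$, and place the mass $(1-\rho)G_k/G_0$ at time $kh$. Since $\rho<3/4$, the second term of (9) concentrates at time $0$, with total mass $(\beta-\rho)/(\alpha-\rho)\to1$. In the first term, $(\alpha-\beta)/h\to1/\tau_{\rm NT}-1/\tau_\mu$. The rescaled propagator therefore converges weakly to

$$\delta(t)+\frac{\tau_\mu-\tau_{\rm NT}}{\tau_\mu\tau_{\rm NT}}\,e^{-t/\tau_\mu},$$

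which is the continuum propagator of [3].

## 7 Conclusion

With Markovian inputs, the stationary Kyle model has a unique equilibrium among admissible propagators. Its shape follows from the fact that informed trades cannot be forecast. Its amplitude follows from the break-even condition, and its transient decay rate from a monotone equation. For general inputs the first of these facts still holds in any equilibrium, while price efficiency and quasi-camouflage can fail. We have not settled existence and uniqueness in that generality, nor explained why the two properties are so accurate in the numerical examples of [3].

## A Two non-Markovian equilibria

Let $\epsilon$ and $\eta$ be independent standard Gaussian white noises. Every finite moving average $v_t=\sum_{k\ge0}V_k\epsilon_{t-1-k}$ is the valuation of some dividend process. Indeed, take

$$\mu_t=C\epsilon_t+\sum_{k\ge0}(V_k-V_{k+1})\,\epsilon_{t-1-k}.$$

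For large $C$ the processes $\mu$ and $\epsilon$ have the same past, and $\sum_k\mathbb E_t\mu_{t+k}$ telescopes to $v_t$.

### A.1 Failure of quasi-camouflage

Take

$$u_t=2\eta_t+\eta_{t-1}+\eta_{t-2},\qquad v_t=4\epsilon_{t-1}+\epsilon_{t-2}+\epsilon_{t-3},\qquad G(z)=1.$$

The roots of $2+z+z^2$ have modulus $\sqrt2$, so $u$ and $\eta$ have the same past. Equation (5) gives $q=(v+n)/2$, where $n_t=4\eta_t+\eta_{t-1}+\eta_{t-2}$.

The processes $v$ and $n$ are independent and have the same ACF. Hence $v-q=(v-n)/2$ is uncorrelated with $q$ at all lags, so $\hat v=q$ and $G$ is an equilibrium. However, $\Omega_1/\Omega_2=5/4$, whereas $\Omega^{\rm NT}_1/\Omega^{\rm NT}_2=3/2$.

### A.2 Failure of price efficiency

Let $r=2-\sqrt3$, so that $1+r^2=4r$. Take

$$u=\eta,\qquad v_t=\frac{(1+r)\epsilon_{t-1}+\epsilon_{t-2}}{\sqrt2},\qquad G(z)=2r+rz.$$

Then $g(z)=1+rz$, and (5) reads

$$q_t+rq_{t-1}=\frac{\epsilon_{t-1}+\epsilon_{t-2}}{\sqrt2}+\eta_t.$$

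The right side has spectral density $2+\operatorname{Re}z=|g|^2/(2r)$, so $q$ is white with variance $1/(2r)$. The coefficients of $\epsilon_{t-1}$ and $\epsilon_{t-2}$ in $q_t$ are $1/\sqrt2$ and $(1-r)/\sqrt2$. Thus $\mathbb E[v_tq_{t-k}]$ equals $1$, $1/2$ and $0$ for $k=0$, $k=1$ and $k\ge2$ respectively. It follows that $\hat v_t=2rq_t+rq_{t-1}$, so $G$ is an equilibrium.

At lag $2$, the increments of $p$ have autocorrelation $-1/3$. Those of $v$ have autocorrelation $-(1+r)/(10r)\approx-0.47$.

## B Solution of the Markovian case

### B.1 Proof of the theorem

Choose the units of price and volume so that $v_t$ and $u_t$ have variance $1$. Their spectral densities are then $P_\alpha$ and $P_\beta$. We need two identities on the unit circle.

First, for real $c$, the process $u_t-cu_{t-1}$ has variance $D(c)=1-2\beta c+c^2$, and its covariance at lag $\tau\ge1$ is $(\beta-c)(1-\beta c)\beta^{\tau-1}$. Therefore

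$$|1-cz|^2P_\beta=D(c)\,T_{\vartheta(c)},\qquad\vartheta(c)=\frac{(1-c/\beta)(1-\beta c)}{D(c)}=1-\frac{c(1-\beta^2)}{\beta D(c)}.\tag{12}$$

Second, let $G$ have the form (9) with $|\rho|<1$, and define $\theta$ as in (10). Then

$$2\operatorname{Re}G=G_0\,\frac{1-\alpha\rho}{1-\alpha\beta}\,\frac{|1-\beta z|^2}{|1-\rho z|^2}\,(P_\alpha+T_\theta).\tag{13}$$

To see this, take twice the real part of

$$\frac{(1-\alpha\beta)(1-\rho\bar z)}{(1-\alpha z)(1-\beta\bar z)}=\frac{1-\alpha\rho}{1-\alpha z}+\frac{(\beta-\rho)\bar z}{1-\beta\bar z},$$

and use $2\operatorname{Re}\,(1-\gamma z)^{-1}=1+P_\gamma$. When $\beta=0$ we need only $c=\rho=0$, and both identities hold with every $T$ replaced by $1$.

**Step 1: the shape of the propagator.** Let $G$ be an equilibrium. Insert (7) and (8) into $Gq=\hat v$ and compare the coefficients of the white noise $w$. This gives

$$G(z)(1-\alpha z)(1-\rho z)=\lambda(1-\beta z)\qquad(|z|\le1).$$

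Thus $\lambda=G_0>0$. The right side has no zero in the closed disc, so $|\rho|<1$. It therefore suffices to consider admissible kernels of the form (9), with $G_0>0$, $|\rho|<1$, and $\rho=0$ if $\beta=0$. In Steps 2 and 3, $G$ is any such kernel.

**Step 2: the insider.** We have $\mathbb E_tv_{t+k}=\alpha^kv_t$ and $\mathbb E_tu_{t+k}=\beta^{k+1}u_{t-1}$. So (5) becomes

$$f_t:=\frac{gq_t}{g_0}=a\,v_t+u_t-m\,u_{t-1},\qquad a=\frac1{g_0g(\alpha)},\quad m=\beta-\frac{\beta\,G(\beta)}{g_0g(\beta)}.\tag{14}$$

Step 4 will show that in equilibrium this $m$ agrees with the one in the theorem. By (2), (3) and (13),

$$a=\frac1{G_0\,\mathcal M_\alpha[P_\alpha+T_\theta]},\qquad m=\beta-\frac{\beta}{(1-\alpha\rho)\,\mathcal M_\beta[P_\alpha+T_\theta]}.\tag{15}$$

**Step 3: the market maker.** We claim that $G$ is an equilibrium if and only if

$$a^2=D(m)\qquad\text{and}\qquad\vartheta(m)=\theta,\tag{16}$$

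where the second condition is omitted if $\beta=0$.

Put $\tilde w=\frac{1-\beta\mathsf L}{1-\rho\mathsf L}\,q$, so that $p_t=\alpha p_{t-1}+G_0\tilde w_t$. If $p=\hat v$, then $\tilde w$ is white by (8), and the market maker breaks even: $\mathbb E[p_tq_t]=\mathbb E[v_tq_t]$.

Conversely, suppose these two conditions hold. The process $\tilde w$ has the same past as $q$, and $\tilde w_t-q_t$ is $\mathcal Q_{t-1}$-measurable. Being white, it equals $w$. Then (8) gives $\hat v=(\lambda/G_0)p$, so $\mathbb E[v_tq_t]=(\lambda/G_0)\mathbb E[p_tq_t]$. Since $\mathbb E[p_tq_t]>0$ by admissibility, break-even forces $\lambda=G_0$, that is, $p=\hat v$.

It remains to compute the two conditions. By (3) and (14), and since $\mathbb E[v_tf_{t-k}]=a\alpha^k$ for $k\ge0$,

$$2\,\mathbb E[p_tq_t]=g_0^2\,\mathbb E[f_t^2]=g_0^2\big(a^2+D(m)\big),\qquad\mathbb E[v_tq_t]=\frac{g_0\,a}{g(\alpha)}=g_0^2a^2.$$

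So break-even means $a^2=D(m)$. Next, by (12)–(14) and $g_0^2=\mathcal M_0[2\operatorname{Re}G]$, the spectral density of $\tilde w$ is

$$\mathcal M_0[P_\alpha+T_\theta]\;\frac{a^2P_\alpha+D(m)\,T_{\vartheta(m)}}{P_\alpha+T_\theta}.\tag{17}$$

The functions $P_\alpha+T_{\vartheta(m)}$ and $P_\alpha+T_\theta$ both have average $2$. Given $a^2=D(m)$, the density (17) is therefore constant exactly when $T_{\vartheta(m)}=T_\theta$. This proves the claim.

By (15), $m$ does not depend on $G_0$, and the condition $a^2=D(m)$ determines $G_0$ uniquely. In the original units, (14) and (15) then give the formulas in (ii). This settles existence and uniqueness for $\beta=0$.

**Step 4: the decay rate.** Let $\beta>0$. We must solve $\vartheta(m)=\theta$ for $\rho$. By (2) and (12), for $c<\beta$,

$$(1-c/\beta)\,\mathcal M_\beta[T_{\vartheta(c)}]\ge\vartheta(c)>0,\qquad\text{with equality on the left if }|c|\le1.\tag{18}$$

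Let $H(\rho)$ be the left side of (10). Using $1-\rho/\beta=(1-\alpha\rho)\theta$, we can write

$$H(\rho)=(1-\alpha\rho)\,\mathcal M_\beta[P_\alpha+T_\theta]\,\frac{\theta}{\mathcal M_\beta[T_\theta]}=\frac{\theta}{(1-m/\beta)\,\mathcal M_\beta[T_\theta]},\tag{19}$$

where the second equality is (15).

Suppose that $\vartheta(m)=\theta$. By (15), $m<\beta$, so (18) and (19) give $\theta>0$ and $H(\rho)\le1$. From $\theta>0$ we get $\rho<\beta$. The mean in (10) exceeds $1$, so $H(\rho)\le1$ forces $\rho>0$. Hence $\theta<1$, and (12) gives $m>0$. Equality then holds in (18), so $H(\rho)=1$ and $m$ has the value stated in (i).

Conversely, let $\rho\in(0,\beta)$ satisfy $H(\rho)=1$. Then $0<\theta<1$, and (9) is admissible by (13). Since $\vartheta(0)=1$ and $\vartheta(\beta)=0$, there is $c\in(0,\beta)$ with $\vartheta(c)=\theta$. By (18) and (19),

$$1-c/\beta=\theta/\mathcal M_\beta[T_\theta]=1-m/\beta.$$

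So $m=c$, and $\vartheta(m)=\theta$.

Equilibria thus correspond one-to-one to roots of $H=1$ in $(0,\beta)$. On this interval,

$$H(\rho)=(1-\alpha\rho)\;\mathcal M_\beta\Big[\theta+\frac{P_\alpha}{1/\theta-1+P_\beta}\Big].$$

As $\rho$ increases, $\theta$ decreases strictly, and so do both factors. By (10), $H$ is continuous on $[0,\beta]$, with $H(0)=\mathcal M_\beta[1+P_\alpha/P_\beta]>1$ and $H(\beta)=0$. There is exactly one root.

Finally, (iii) follows from Proposition 2. By (7) and (12), the spectral density of $q$ is constant if $\beta=0$ and proportional to $T_{\vartheta(\rho)}$ otherwise. In the second case $\tilde b=(1-\vartheta(\rho))/\vartheta(\rho)$, which is (11). ∎

### B.2 Proof of the corollary

Put $\kappa=1-\rho/\beta$ and $X=1+P_\alpha/T_\theta$. Equation (10) says that

$$\kappa^{-2}=\mathcal M_0[X]\,\exp\langle P_\beta\log X\rangle.$$

Since $T_\theta\ge\theta P_\beta\ge\kappa P_\beta$, Jensen's inequality bounds the second factor by $\langle P_\beta X\rangle\le1+1/\kappa$.

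Jensen's inequality also gives $\mathcal M_0[2\operatorname{Re}G]\le2G_0$. By (13) and the definition of $\theta$,

$$\mathcal M_0[P_\alpha+T_\theta]\le2\,\frac{1-\alpha\beta}{1-\alpha\rho},\qquad T_\theta\ge1-\theta=(1-\kappa)\,\frac{1-\alpha\beta}{1-\alpha\rho}.$$

So the first factor is at most $2/(1-\kappa)$. Altogether $1-\kappa\le2\kappa(1+\kappa)$, which forces $\kappa>1/4$, that is, $\rho<\frac34\beta$. The bound on $\tilde b$ follows from (11), because $\rho/(\beta-\rho)<3$ and $1-\beta\rho>1/4$. ∎

## C Particular solutions

We recover the two cases solved separately in [3, App. B], keeping the units of Appendix B. In both, $G=G_0/(1-cz)$ for some $c\in(0,1)$. With $k=1+\sqrt{1-c^2}$ we have $2\operatorname{Re}G=G_0\,k\,|1-cz/k|^2/|1-cz|^2$. Hence, by (2) and (3),

$$g_0\,g(\alpha)=G_0\,\frac{1+\sqrt{1-c^2}-\alpha c}{1-\alpha c}.\tag{20}$$

**Uncorrelated noise.** If $\beta=0$, then $c=\alpha$ and $a=1$, so

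$$G_\tau=\frac{\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}\;\alpha^\tau.$$

This is the result of [3, App. B.1]. As $\alpha\to0$, the amplitude tends to Kyle's one-period value $1/2$.

**Equal timescales.** If $\beta=\alpha$, then $c=\rho$. Put $d=\alpha-m$. The condition $\vartheta(m)=\theta$ gives $\rho=m/(1-md)$. Equations (14) and (20) give

$$\sqrt{1-\rho^2}=\alpha\rho+\frac md=\frac{m(1+d^2)}{d(1-md)}.$$

Squaring yields $d^2-m^2=md^2(2d+3m)$, that is,

$$m^4-3\alpha^2m^2+2(\alpha^3+\alpha)\,m-\alpha^2=0.$$

This is the quartic stated without derivation in [3, App. B.2].
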